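# Tracking Optimal Coverage under Time-Varying Densities: Sharp Bounds on Speed and Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines, up to constant factors, how closely a group of robots can follow the globally optimal deployment for a time-varying density. We consider the quadratic coverage cost on a convex domain of diameter $D$ in dimension $d\ge2$, and positive densities whose logarithm changes at rate at most $L$. For $Cn^{1-1/d}\le s\le n$, we give a causal algorithm with which $n+s$ robots, moving at speed $O(LD(n/s)^2)$, cover at every instant after a transient at least as well as the best placement of $n$ robots. The guarantee does not depend on the spatial shape of the density and needs no invertibility assumption. For large $n$, and $s$ at most a small multiple of $n$, both the number of spare robots and the speed are necessary in the worst case, even for centralized controllers that know the future. Without spare robots, for large $n$ and densities whose max-to-min ratio is bounded by a large enough constant, the best worst-case relative excess cost at speed $v$ has order $\min\{1,n^{-1/d}+\sqrt{LD/v}\}$. The algorithm uses network-wide coordination, but for $s\ge Cn^{d/(d+1)}$ its optimization step reduces to exchanges among $O((n/s)^d)$ neighboring sites. The proofs combine Voronoi separators, iterated rounding, and a crystal with two competing ground states.

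## I. Introduction

In coverage control [1], agents spread over a region to minimize the mean squared distance from a demand, modeled by a density, to the closest agent. When the density varies, one would like the agents to be optimally deployed at every instant. Existing controllers pursue this goal by following a branch of critical points of the cost. However, such a branch can be far from optimal, it can end, and the global optimum can jump. Two questions therefore precede the design of any controller. How close to the optimum can a moving team stay, and how fast must it move? We answer both up to constant factors.

*Background.* For static densities, Lloyd's algorithm converges to the set of centroidal Voronoi configurations [1]. Lee, Diaz-Mercado and Egerstedt [2] track these configurations in time by inverting the matrix $I-\partial c/\partial p$, where $c$ collects the centroids. Bao, Cortés and Martínez [3], whose work is our starting point, distribute this inversion by running it on a fast time scale. Assuming that the matrix is invertible, they recover the centralized trajectory up to an error of the order of the perturbation parameter. Keene et al. [4] treat densities transported by a known diffeomorphism, and point to saddle-node bifurcations as an obstacle in the general case. These results concern critical points and do not compare the cost with its global minimum.

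Such comparisons appear in mobile facility location [5], [6], for the largest distance to a finite set of moving clients. In particular, van der Hoog et al. [6] show that continuity of the motion costs a factor approaching $2$ for many centers, even at unlimited speed. Online clustering [7], [8] bounds relocations or total movement, and aims at approximation factors or competitive ratios. We know of no earlier guarantee of instantaneous global optimality under a speed limit for the coverage cost, nor of matching lower bounds.

We borrow several tools. The separators are those of Bhattiprolu and Har-Peled [9]. Balancing several weights along a decomposition tree goes back to Bhatt and Leighton [10], and our rounding step is that of Beck and Fiala [11]. The use of separators to limit the loss during a reconfiguration has an analogue for independent sets [12]. Section V adapts the local search analyses of [13], [14]. The lower bound is modeled on the Peierls condition of statistical mechanics [15].

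*Statement of Contributions.* We consider positive densities whose logarithm changes at rate at most $L$, on a convex domain of diameter $D$ in dimension $d\ge2$.

1. For $Cn^{1-1/d}\le s\le n$, a causal algorithm lets $n+s$ agents match the globally optimal cost of $n$ agents at all times after a transient, at speed $O(LD(n/s)^2)$ (Theorem IV.6). For $s\ge Cn^{d/(d+1)}$, its plans can be computed by local exchanges (Theorem V.2).
2. For large $n$ and $s\le cn^{1-1/d}$, there is a density for which no continuous motion achieves this. For $1\le s\le cn$, there is one that requires speed of order $LD(n/s)^2$ (Theorem VI.1). These densities are smooth and periodic in time, with bounded max-to-min ratio. They depend on $n$ and oscillate at the scale of the inter-agent distance.
3. With no spare agents, large $n$, and a large enough fixed bound on the max-to-min ratio, the minimax relative excess cost at speed $v$ has order $\min\{1,n^{-1/d}+\sqrt{LD/v}\}$ (Theorem VI.4).

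## II. Preliminaries

This section fixes notation and presents the geometric tool behind the upper bounds.

*Voronoi Partitions and Delaunay Graph.* Throughout, $d\ge2$, $\beta=1-1/d$, and $Q\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. The letters $c,C$ denote positive constants that may change from line to line. Unless noted, they depend only on $d$ in Sections II–V and only on $Q$ in Section VI.

A *deployment* is a finite nonempty set $X\subset Q$, whose elements are *sites*. We write
$$f_X(q)=\min_{x\in X}\|q-x\|^2,\qquad V_x(X)=\{q\in Q:\|q-x\|^2=f_X(q)\}.$$
Two sites are neighbors in the Delaunay graph if their cells meet. This graph is connected. Moreover, a site $x$ that is not nearest to $q\in Q$ has a neighbor strictly closer to $q$: take a site whose cell is entered when the segment from $x$ to $q$ leaves $V_x(X)$.

*Fences.* Let $T\subset\mathbb R^d$ be finite and $u:T\to[0,1]$. A point is *fractional* if $0<u(x)<1$. A finite set $Z\subset\mathbb R^d$ is a *fence* for $u$ if

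- it contains all fractional points, and
- it meets every closed ball that contains both a point with $u=1$ and a point with $u=0$.

If $Z,Z'$ are fences for $u,u'$ and $u+u'\le1$, then $Z\cup Z'$ is a fence for $u+u'$. We write $\langle u,\xi\rangle=\sum_{x\in T}u(x)\xi(x)$.

The following is a form of the separator theorem of [9]. The Appendix contains a proof.

**Lemma II.1.** *There is $\vartheta=\vartheta(d)<1$ such that any set of $k\ge2$ points splits into two parts of size at most $\vartheta k$, for which some set of at most $Ck^\beta$ points meets every closed ball that intersects both parts.*

## III. Problem Statement

A time-varying density is a continuous function $\phi:Q\times\mathbb R_{\ge0}\to\mathbb R_{>0}$, and we write $\phi_t=\phi(\cdot,t)$. It has *rate* at most $L>0$ if
$$|\ln\phi(q,t)-\ln\phi(q,t')|\le L|t-t'|\qquad\text{for all }q,t,t'.$$
It has *contrast* at most $\Lambda$ if $\max_Q\phi_t\le\Lambda\min_Q\phi_t$ for all $t$. The coverage cost and its global minimum are
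$$H(X,\phi_t)=\int_Q f_X(q)\,\phi_t(q)\,dq,\qquad H_n^*(\phi_t)=\min_{|X|\le n}H(X,\phi_t).$$
We omit the density when it is fixed.

Agents are points $p_1,\dots,p_N\in Q$, which may overlap, and $H(p,\cdot)$ is the cost of the set they occupy. A trajectory has *speed* at most $v$ if every $p_i$ is $v$-Lipschitz. An algorithm is *causal* if $p(t)$ depends only on $p(0)$ and on the density up to time $t$.

We study two problems. The first is to find the number $s$ of spare agents, and the speed, with which $N=n+s$ agents can guarantee
$$H(p(t),\phi_t)\le H_n^*(\phi_t) \tag{1}$$
at all times after a transient. The second concerns $N=n$ and asks for the minimax error
$$\mathcal E(n,v)=\inf\ \sup\ \limsup_{t\to\infty}\Big(\frac{H(p(t),\phi_t)}{H_n^*(\phi_t)}-1\Big).$$
The infimum is over causal algorithms of speed at most $v$. The supremum is over initial positions and densities of rate at most $L$ and contrast at most $\Lambda$. In neither problem are the agents required to sit at their centroids.

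## IV. Time-Varying Coverage via Handovers

Our algorithm samples the density, computes a good deployment, and replaces the old deployment by the new one a piece at a time. The main difficulty is to do this without increasing the cost and with few agents to spare.

### A. Handover between Two Deployments

We first halve several weights at once, using a small fence.

**Lemma IV.1.** *Let $T$ have $k\ge1$ points, and let $\xi_1,\dots,\xi_4:T\to\mathbb R$. There is $\chi:T\to[0,1]$ with at most four fractional points and a fence of size at most $Ck^\beta$, such that $\langle\chi,\xi_i\rangle=\frac12\langle1,\xi_i\rangle$ for all $i$.*

*Proof.* We maintain a partition of $T$ into groups on which $\chi$ is constant, with at most four fractional groups. Start with one group and $\chi=1/2$.

In each round, split every fractional group that has at least two points by Lemma II.1. While more than four groups are fractional, the four equations leave a nonzero direction in which their values can move. Move in that direction until one value reaches $0$ or $1$. Stop the rounds when all fractional groups are single points.

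These points, together with all separators used, form a fence. A group split in round $j+1$ has size at most $\vartheta^jk$. Hence the fence has size at most $4+4C\sum_{j\ge0}(\vartheta^jk)^\beta$. ∎

**Lemma IV.2.** *Let $S$ have $M$ points, let $\sigma,g:S\to\mathbb R$, and let $2^h\le M$. There is a complete binary tree of depth $h$ of functions $u:S\to[0,1]$, with root $1$, in which each parent is the sum of its children. A function $u$ at depth $j$ satisfies*
$$\langle u,\sigma\rangle=2^{-j}\langle1,\sigma\rangle,\qquad \langle u,g\rangle=2^{-j}\langle1,g\rangle,\qquad |\operatorname{supp}u|\le2^{-j}M+8,$$
*and has a fence of size at most $C(2^{-j}M)^\beta$.*

*Proof.* The root has the empty fence. Suppose $u$, at depth $j$, has fence $Z$. Apply Lemma IV.1 to $T=\operatorname{supp}u\cup Z$ with the weights $u\sigma$, $ug$, $1_{\operatorname{supp}u}$ and $1_Z$, extended by zero. Let $Y$ be the fence of the resulting $\chi$. The children are $\chi u$ and $(1-\chi)u$. By symmetry, it suffices to treat the first.

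We claim that $Z'=Y\cup\{z\in Z:\chi(z)>0\}$ is a fence for $\chi u$. It contains the fractional points of $\chi u$. Consider a ball containing $x,y$ with $(\chi u)(x)=1$ and $(\chi u)(y)=0$. If $u(y)>0$, then $\chi(y)=0$ and the ball meets $Y$. If $u(y)=0$, the ball contains some $z\in Z$. Then either $z\in Z'$, or $\chi(z)=0$ and the ball again meets $Y$.

We have $|\operatorname{supp}\chi u|\le\frac12|\operatorname{supp}u|+4$, which gives the bound on supports. Put $M_j=2^{-j}M\ge1$. If $|Z|\le KM_j^\beta$, then
$$|Z'|\le\tfrac12|Z|+4+C(9M_j+|Z|)^\beta\le\big(\tfrac K2+4+C(9+K)^\beta\big)M_j^\beta .$$
Since $\beta<1$, this is at most $K2^{-\beta}M_j^\beta$ for a large enough $K=K(d)$. ∎

Now fix a density and deployments $A,B$. Let $S=A\cup B$ and $M=|S|$, and use the weights
$$\sigma=1_B-1_A,\qquad g(x)=\int_{V_x(S)}(f_B-f_A)\,\phi .$$
Thus $\langle1,\sigma\rangle=|B|-|A|$ and $\langle1,g\rangle=H(B)-H(A)$. For $u:S\to[0,1]$ with fence $Z$, define
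$$X(u)=\{a\in A:u(a)=0\}\cup\{b\in B:u(b)=1\}\cup\operatorname{proj}_Q Z .$$

**Lemma IV.3.** *We have $|X(u)|\le|A|+\langle u,\sigma\rangle+|Z|$ and $H(X(u))\le H(A)+\langle u,g\rangle$.*

*Proof.* The first two sets in $X(u)$ have at most $\sum_A(1-u)+\sum_Bu$ points in total, which gives the first bound. For the second, we show that
$$f_{X(u)}(q)\le(1-u(x))f_A(q)+u(x)f_B(q)\qquad\text{for }q\in V_x(S).$$
Projecting $Z$ onto $Q$ does not increase its distance to $q$.

If $x$ is fractional, then $x\in X(u)$, and the left side is at most $\min\{f_A(q),f_B(q)\}$. Suppose $u(x)=1$, and let $b\in B$ be nearest to $q$. If $u(b)>0$, then $b\in X(u)$. Otherwise, the ball centered at $q$ with radius $\|q-b\|$ contains $x$ and $b$, so it meets $Z$. Either way, $f_{X(u)}(q)\le f_B(q)$. The case $u(x)=0$ is symmetric. ∎

**Proposition IV.4** *(Handover).* *For every power of two $J\le M$, there are deployments $X_0=A,X_1,\dots,X_J=B$ with*
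$$H(X_j)\le\max\{H(A),H(B)\},\qquad |X_j\cup X_{j+1}|\le\max\{|A|,|B|\}+M/J+CM^\beta .$$

*Proof.* Let $u_1,\dots,u_J$ be the leaves in Lemma IV.2, from left to right, and let $w_j=u_1+\dots+u_j$. Each $w_j$ is a sum of nodes of the tree, at most one per depth. Hence it has a fence $Z_j$ of size at most $C\sum_i(2^{-i}M)^\beta\le CM^\beta$. Take $Z_0=Z_J=\emptyset$ and $X_j=X(w_j)$.

Since $\langle w_j,\xi\rangle=(j/J)\langle1,\xi\rangle$ for $\xi=\sigma,g$, Lemma IV.3 bounds the cost and size of $X_j$. Finally, $X_{j+1}\setminus X_j\subset\operatorname{supp}u_{j+1}\cup\operatorname{proj}_QZ_{j+1}$. ∎

### B. The Tracking Algorithm

A handover takes time, during which the density changes. The next result shows that a few extra sites fully compensate for this, whatever the shape of the density.

**Lemma IV.5.** *Let $|X|\le N$, $1\le k\le N$ and $\theta=k/N$. If $H(X,\phi)\le H^*_{m+k}(\phi)$ and $|\ln(\psi/\phi)|\le\theta/2$ on $Q$, then $H(X,\psi)\le H_m^*(\psi)$.*

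*Proof.* Fix a deployment $O$ with $|O|\le m$, and put
$$G_+=\int_Q(f_X-f_O)_+\,\phi,\qquad G_-=\int_Q(f_O-f_X)_+\,\phi .$$
Split $G_-$ among the cells of $X$. The $k$ largest shares (all of them, if $|X|<k$) add up to at least $\theta G_-$. Adding the corresponding sites to $O$ shows that $H^*_{m+k}(\phi)\le H(O,\phi)-\theta G_-$.

Therefore $G_+-G_-=H(X,\phi)-H(O,\phi)\le-\theta G_-$, and
$$H(X,\psi)-H(O,\psi)\le e^{\theta/2}G_+-e^{-\theta/2}G_-\le e^{-\theta/2}\big(e^\theta(1-\theta)-1\big)G_-\le0 .\qquad∎$$

Let $N=n+s$, $\bar s=\lfloor s/8\rfloor$, $\tau=\bar s/(2LN)$ and $t_k=k\tau$. A *plan* for a density is a deployment $B$ with
$$|B|\le n+s/2,\qquad H(B)\le H^*_{n+2\bar s}. \tag{2}$$
An optimal deployment of $n+2\bar s$ sites is a plan. The algorithm is as follows.

1. At time $t_k$, compute a plan $B_k$ for $\phi_{t_k}$. During $[0,t_1]$, occupy $B_0$.
2. For $k\ge1$, apply Proposition IV.4 to $B_{k-1}$ and $B_k$ with the density $\phi_{t_k}$. Take for $J$ the least power of two with $M/J\le s/4$.
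3. Divide $[t_k,t_{k+1}]$ into $J$ equal stages. In stage $j=0,\dots,J-1$, one agent rests at each site of $X_j$, while other agents move in straight lines to occupy $X_{j+1}\setminus X_j$.

**Theorem IV.6.** *There is $C_0=C_0(d)$ such that, if $C_0n^{1-1/d}\le s\le n$, the algorithm above is well defined and causal, and has speed at most $1536\,LD(n/s)^2$. For every density of rate at most $L$ and every initial position, (1) holds for all $t\ge\tau$.*

*Proof.* We have $M\le3n$. For large $C_0$, we have $s\ge8$ and $CM^\beta\le s/4$. Then $J\le\max\{1,8M/s\}$, so $J\le M$ and $J\le24n/s$. Proposition IV.4 gives
$$|X_j\cup X_{j+1}|\le n+s/2+s/4+s/4=N,$$
so there are enough agents for each stage. Since $\tau\ge s/(64Ln)$, the speed is at most $DJ/\tau\le1536\,LD(n/s)^2$.

Over one period, $\ln\phi$ changes by at most $\bar s/(2N)$. By (2) and Lemma IV.5, both $B_{k-1}$ and $B_k$ cost at most $H^*_{n+\bar s}(\phi_{t_k})$ under $\phi_{t_k}$. Hence so does every $X_j$. A second use of Lemma IV.5 gives $H(X_j,\phi_t)\le H_n^*(\phi_t)$ for $t\in[t_k,t_{k+1}]$. At each such time the agents occupy some $X_j$, which proves (1). ∎

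The algorithm uses no derivative of the density, and its constants do not depend on the contrast.

**Example IV.7.** The moving Gaussian $\exp(-(q_x-2\sin(t/5))^2-q_y^2)$ on $[-10,10]^2$, used in [3], has contrast at least $e^{200}$ but rate at most $9.6$. Only the rate enters Theorem IV.6. For large $n$, a surplus of $O(\sqrt n)$ agents suffices to match the optimum of $n$ agents at all times after the first period. •

## V. Planning with Local Exchanges

In this section, we show that plans can be found without solving a global optimization problem. The density is frozen throughout.

An *exchange* at $X$ removes $X^-\subset X$ and inserts a finite set $X^+\subset Q\setminus X$, leaving a nonempty set. Its *size* is $|X^-|+|X^+|$. It is *connected* if $X^-\cup X^+$ induces a connected subgraph of the Delaunay graph of $X\cup X^+$.

**Lemma V.1.** *The change in $H$ under an exchange is determined by the sites of $X^-\cup X^+$, their neighbors, and the density on the cells of $X^-\cup X^+$, all taken in $X\cup X^+$. Every exchange splits into connected exchanges at $X$ whose sizes, changes in $H$, and changes in $|X|$ add up to its own.*

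*Proof.* Let $Y=X\cup X^+$, and put $\Delta(T)=H(Y\setminus T)-H(Y)$ for $T\subsetneq Y$. Suppose $q$ has a unique nearest site $y\in T$. Every site is joined to $y$ by a path along which the distance to $q$ strictly decreases. So all sites closer to $q$ than $Y\setminus T$ lie in the component $T'$ of $T$ containing $y$, and a nearest site of $Y\setminus T$ is a neighbor of $T'$. Thus $\Delta(T)$ is determined by $T$, its neighbors and the density on its cells, and it is additive over the components of $T$.

The exchange changes $H$ by $\Delta(X^-)-\Delta(X^+)$. Let $X_i^-\cup X_i^+$ be the components of $X^-\cup X^+$. Performing only the $i$th changes $H$ by
$$\Delta\big(X_i^-\cup(X^+\setminus X_i^+)\big)-\Delta(X^+)=\Delta(X_i^-)-\Delta(X_i^+),$$
and these terms add up as claimed. Each component stays connected in $X\cup X_i^+$, because deleting sites only enlarges the remaining cells. ∎

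For a price $\lambda>0$, let $F_\lambda(X)=H(X)+\lambda|X|$. Given a tolerance $\varepsilon$, an exchange is *profitable* if it lowers $F_\lambda$ by at least $\varepsilon\lambda$ times its size.

Consider the following descending-price procedure, with $m=n+3\bar s$. Start with one site and $\lambda=H(X)$. If a profitable connected exchange of size at most $\kappa$ exists, perform it. Otherwise, multiply $\lambda$ by $1-\varepsilon$. Repeat until $|X|\ge m$.

**Theorem V.2.** *There are constants $c_1,C_1,C_2$, depending only on $d$, with the following property. If $C_2n^{d/(d+1)}\le s\le n$, $\varepsilon=c_1s/n$ and $\kappa=C_1\varepsilon^{-d}$, then the procedure returns a plan. For a density of contrast $\Lambda$, it performs $O((n^2/s)\log(n\Lambda))$ exchanges, where the implied constant depends on $Q$.*

*Proof.* We take $c_1\le1/2$ and $C_1\ge1$, and then choose $C_2$ so that $\kappa\le s/8$. Suppose the price is about to be lowered from $\bar\lambda$, and let $\bar X$ be the current deployment. We claim that
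$$F_{\bar\lambda}(\bar X)\le F_{\bar\lambda}(O)+C\varepsilon\bar\lambda m\qquad\text{whenever }|O|\le m. \tag{3}$$

Apply Lemmas IV.2 and IV.3 with $A=\bar X$ and $B=O$. Let $J$ be the least power of two with $M/J\le\varepsilon^{-d}$, so that $J\le M$ and $J\le4m\varepsilon^d$. A leaf $u$ has support of size at most $\varepsilon^{-d}+8$ and a fence of size at most $C\varepsilon^{1-d}$. For large $C_1$, the deployment $X(u)$ therefore results from an exchange of size at most $\kappa$. None of its connected parts is profitable, so Lemmas V.1 and IV.3 give
$$-\varepsilon\bar\lambda\kappa\le F_{\bar\lambda}(X(u))-F_{\bar\lambda}(\bar X)\le\frac{F_{\bar\lambda}(O)-F_{\bar\lambda}(\bar X)}{J}+C\bar\lambda\varepsilon^{1-d}.$$
Multiplying by $J$ proves (3). At the next price $\lambda=(1-\varepsilon)\bar\lambda$, every deployment $X$ visited thus satisfies
$$F_\lambda(X)\le F_\lambda(\bar X)\le F_\lambda(O)+C\varepsilon\lambda m\qquad\text{whenever }|O|\le m. \tag{4}$$

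Each exchange gains at least $\varepsilon\lambda$, so (4) allows at most $Cm$ exchanges at this price. At the first price, $F_\lambda\le2\lambda$. Hence $|X|\le2$ there, and at most $2/\varepsilon$ exchanges occur. By Lemma A.1(ii), a single insertion is profitable once $\lambda$ falls below a constant multiple of $m^{-1-2/d}\min\phi$. So there are $O(\varepsilon^{-1}\log(n\Lambda))$ prices, and the procedure stops after the stated number of exchanges.

The output satisfies $m\le|X|<m+\kappa\le n+s/2$. For small $c_1$, we have $C\varepsilon m\le\bar s$ in (4). Then $H(X)\le H(O)$ whenever $|O|\le m-\bar s=n+2\bar s$, which is (2). ∎

For $s$ proportional to $n$, each exchange involves a number of sites that does not grow with $n$. The only global quantities are the price, the number of sites, and whether a profitable exchange remains.

The handover schedule, in contrast, is not local. It needs the list of sites and the numbers $g(x)$. Each $g(x)$ is a sum of integrals over the agents' own cells, so these data can be shared over the Delaunay graph on a fast time scale, in the spirit of [3]. We treat this computation as instantaneous and do not bound the number of communication rounds.

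## VI. Fundamental Limits

We now show that neither requirement of Theorem IV.6 can be relaxed. The result applies to all trajectories, including those computed centrally with knowledge of the future.

**Theorem VI.1.** *There are $c,\Lambda_0,n_0>0$, depending only on $Q$, with the following property. For all $n\ge n_0$, $L>0$ and $0<\gamma\le c$, there is a smooth time-periodic density of rate at most $L$ and contrast at most $\Lambda_0$ such that, if a continuous trajectory of $N$ agents, $n\le N\le(1+\gamma)n$, satisfies*
$$H(p(t),\phi_t)\le(1+\gamma)H_n^*(\phi_t) \tag{5}$$
*throughout one period, then $\gamma>cn^{-1/d}$ and its speed is at least $cLD/\gamma^2$.*

Take $\gamma=\max\{s/n,cn^{-1/d}\}$. Then (1) cannot be guaranteed at any speed if $s\le cn^{1-1/d}$, and it requires speed $cLD(n/s)^2$ if $cn^{1-1/d}<s\le cn$.

The proof uses a medium with two equally good phases that employ different numbers of agents. A slight change in the density forces two distant blocks to swap phases. The swap creates an interface, which limits $\gamma$. It also moves a fixed fraction of the team across the domain, which limits the speed.

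### A. Two Competing Deployments

*The crystal.* Let $e_0,\dots,e_d\in\mathbb R^d$ be the vertices of a regular simplex centered at the origin, with $\|e_i-e_j\|^2=2$. Thus $\|e_i\|^2=d/(d+1)$ and $\langle e_i,e_j\rangle=-1/(d+1)$ for $i\ne j$. Put
$$\nu=\frac1{10d},\quad \alpha=1+\nu,\quad \lambda=1+(d+1)\nu,\quad b=2\alpha-\lambda\in(0.9,1),\quad \mu=2+\frac{\sqrt{2b}}{\|e_0\|}.$$
The *hubs* are the points $h_z=\mu\sum_{i=1}^dz_i(e_i-e_0)$ and $h_z'=h_z+\mu e_0$, for $z\in\mathbb Z^d$. The hub $h_z$ is *adjacent* to the $d+1$ hubs $h_z+\mu e_i$. For $d=2$, this is the honeycomb.

The hub $h_z$ *serves* the *atoms* $h_z+e_i$, and $h'_z$ serves the atoms $h_z'-e_i$. The segment between adjacent hubs contains one atom of each, at mutual distance $\sqrt{2b}$. Its midpoint is called a *link*, and it serves these two atoms. Each atom is thus served by one hub and one link, both at distance less than $1$. Two atoms are *related* if a common hub or link serves them.

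Unrelated atoms are more than $2.15$ apart. Indeed, nonadjacent hubs differ by $\mu\sum_iy_ie_i$ for an integer vector $y$, where either $\sum y_i=0$ and $\sum y_i^2\ge2$, or $\sum y_i=\pm1$ and $\sum y_i^2\ge3$. So they are at least $\mu\sqrt2>4.7$ apart. For unrelated atoms of adjacent hubs, projecting on the line through the hubs gives a distance of at least $\|e_0\|+\sqrt{2b}>2.15$.

A hub or link that does not serve an atom $x$ serves some atom unrelated to $x$. It is therefore more than $1.15$ away from $x$.

*Blocks and anchors.* A *block* consists of the hubs with $z\in\{1,\dots,\ell\}^d$, their atoms, and the links joining two of these hubs. It has $2\ell^d$ hubs and $(d+1)\ell^d-d\ell^{d-1}$ links. An atom is *loose* if its link is not in the block. There are $O(\ell^{d-1})$ loose atoms.

Dilations preserve ratios of costs, so we dilate $Q$ to have diameter a large constant times $\ell$. Place in $Q$ two translates of the block, whose atoms have convex hulls $\Pi_1,\Pi_2$ at distance at least $\ell$ from each other and from $\partial Q$. Let $Q'$ be the set of points of $Q$ at distance at least $1$ from $\partial Q$ and at least $2$ from $\Pi_1\cup\Pi_2$. Given a large parameter $W$, we place three kinds of *anchors*.

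- For each loose atom, one anchor lies on the ray toward the missing atom of its link, at distance $\sqrt\alpha+\sqrt{\lambda/W}\in[1,1.1]$. This anchor is within $0.42$ of the missing atom. Hence it is more than $1.7$ from all other atoms of the blocks, and at least $0.5$ from all other anchors of this kind.
- Further anchors form a maximal $1$-separated subset of $Q'$.
- Additional anchors in $Q'$ adjust the total count, as described next.

Let $P^+$ consist of all anchors, the hubs of block 1, and the links of block 2. Define $P^-$ with the blocks interchanged. Before the adjustment, $|P^+|=|P^-|\le C_3\ell^d$ for a constant $C_3$. Take $\ell=\lfloor(n/C_3)^{1/d}\rfloor$ and add anchors until $|P^\pm|=n$.

We call the anchors, and the hubs and links of the blocks, *wells*. Since $Q'$ has volume at least $c\ell^d$, the wells can be kept $4r$-separated for a constant $r\le\nu/5$. Every point of $Q$ is within a constant distance $R_0\ge2$ of $P^+$ and of $P^-$. The constants $r,R_0$ do not depend on $W$, and we require $Wr^2\ge\lambda+1$.

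*Defects.* The anchors and the atoms of the blocks are called *marks*. An anchor serves itself. Give each atom mass $m_x=1$ and threshold $\alpha_x=\alpha$. Give each anchor $m_x=W$ and $\alpha_x=\lambda$. Define
$$\Gamma(q)=\sum_{\text{marks }x}\big(\alpha_x-m_x\|q-x\|^2\big)_+ .$$
By the distances above, the positive terms come from a single anchor or from pairwise related atoms. Such atoms are served by one common hub or link. For $k$ atoms of a hub, with mean $\bar x$, the terms add up to $1+k\nu-k\|q-\bar x\|^2$. For the two atoms of a link $y$, they add up to $\lambda-2\|q-y\|^2$. Hence one of the following holds:

- $\Gamma(q)\le\lambda-\nu$; or
- the positive terms are those of the marks served by one well $y$, and $\Gamma(q)\le\lambda-\|q-y\|^2$.

Agent $i$ is *locked* if $\Gamma(p_i)>\lambda-r^2$, and *stray* otherwise. A locked agent lies at distance $\xi_i<r$ from a unique well, and we say that it serves the marks of that well. Let $n_x$ count the locked agents serving $x$. A mark is *faulty* if it is not loose and $n_x\neq1$. Put
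$$\operatorname{def}(p)=\#\{\text{stray agents}\}+\sum_{x\text{ not loose}}|n_x-1| .$$

**Lemma VI.2.** *With constants independent of $W$, every configuration of $N$ agents satisfies*
$$\sum_xm_x\min\{f_p(x),4\}+\lambda N\ \ge\ \sum_x\alpha_x+c\Big(\operatorname{def}(p)+\sum_{\text{locked}}\xi_i^2\Big),$$
*while $\sum_xm_xf_{P^\pm}(x)+\lambda n\le\sum_x\alpha_x+CW^{-1/2}\ell^{d-1}$.*

*Proof.* Let $\Gamma_{xi}=(\alpha_x-m_x\|p_i-x\|^2)_+$. Then
$$m_x\min\{f_p(x),4\}=\alpha_x-\max_i\Gamma_{xi}+E_x,\qquad E_x=\big(m_x\min\{f_p(x),4\}-\alpha_x\big)_+ .$$
A locked agent serving $x$ has $\Gamma_{xi}\ge\nu/2$. So $\max_i\Gamma_{xi}\le\sum_i\Gamma_{xi}-\frac\nu2(n_x-1)_+$, and the left side of the first claim is at least
$$\sum_x\alpha_x+\sum_i(\lambda-\Gamma(p_i))+\frac\nu2\sum_x(n_x-1)_++\sum_xE_x .$$
Here $\lambda-\Gamma(p_i)$ is at least $r^2$ for a stray agent and at least $\xi_i^2$ for a locked one.

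It remains to count the faulty marks with $n_x=0$. Such a mark is at least $1.1$ from every locked agent if it is an atom, and at least $r$ if it is an anchor. Therefore either $E_x\ge0.15$, or a stray agent is within $1.1$ of $x$. Each stray agent accounts for boundedly many marks, which proves the first claim.

For the second, the marks served by any well $y$ satisfy $\sum m_x\|x-y\|^2+\lambda=\sum\alpha_x$. The wells of $P^\pm$ serve each mark once, except for the loose atoms of one block. Each of those costs at most $\alpha+CW^{-1/2}$, thanks to its anchor. ∎

This inequality persists when the point masses are replaced by a density of bounded contrast. The proof is in the Appendix.

**Lemma VI.3.** *For each $\zeta\in(0,1)$ there are $W$ and a smooth density $\phi^0$, bounded above and below by positive constants depending only on $Q$ and $\zeta$, such that $H(P^\pm,\phi^0)\le Cn$ and*
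$$H(p,\phi^0)\ge H(P^\pm,\phi^0)+c\operatorname{def}(p)-2(N-n)-\zeta\ell^{d-1}$$
*for every configuration of $N\ge n$ agents. The constants $c,C$ do not depend on $\zeta$.*

### B. Lower Bounds on Team Size and Speed

*Proof of Theorem VI.1.* We fix $\zeta$ in Step 2. Until then, constants are independent of it unless marked. Let $\gamma_1=\zeta\ell^{d-1}/n$. We will show that no trajectory exists for $\gamma=\gamma_1$. This also settles all smaller $\gamma$, so assume $\gamma\ge\gamma_1$.

Let $\varphi_\rho$ be a smooth radial probability density supported in the ball of radius $\rho$. For constants $r'\le r/2$ and $K\ge1$, define $\psi^\pm=\sum_{y\in P^\pm}\varphi_{r'}(\cdot-y)$ and
$$\phi_t=\phi^0+K\gamma\Big(\frac{1+\sin\omega t}{2}\,\psi^++\frac{1-\sin\omega t}{2}\,\psi^-\Big).$$
We take $\gamma$ small enough that $K\gamma\le1$ and $\gamma n\le\theta\ell^d$, where $\theta=1/24$. The contrast is then bounded independently of $n$ and $\gamma$. The rate is at most $L$ if $\omega=c_\zeta L/\gamma$ with $c_\zeta>0$ small. Every period contains times $t^\pm$ with $\sin\omega t^\pm=\pm1$ and $|t^+-t^-|=\pi/\omega$.

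*Step 1: the team must swap phases.* Since $H_n^*(\phi_t)\le H(P^\pm,\phi_t)\le Cn$, inequality (5) gives
$$H(p(t),\phi_t)\le H(P^\pm,\phi_t)+C\gamma n. \tag{6}$$
By Lemma VI.3, $H(p,\phi^0)\ge H(P^\pm,\phi^0)-3\gamma n$. At time $t^\pm$, subtracting this from (6) yields
$$H(p(t^\pm),\psi^\pm)\le n\,(r'^2+C/K).$$
Each well of $P^\pm$ with no agent at distance less than $r$ contributes at least $r^2/4$ to the left side. Fix $r'$ small and $K$ large, so that there are at most $\theta\ell^d$ such wells.

Thus, at time $t^\pm$, all but $\theta\ell^d$ wells of $P^\pm$ are matched to distinct agents within distance $r$. At most $2\theta\ell^d$ agents remain unmatched. Moreover, (6) and Lemma VI.3 show that, throughout the period,
$$\operatorname{def}(p(t))\le C\gamma n. \tag{7}$$

*Step 2: the swap creates an interface.* Let $\gamma=\gamma_1$. Choose a continuous function with values in $[0,1]$ that equals $1$ on $[0,r]$ and $0$ on $[2r,\infty)$. Let $\Theta(t)$ be the sum, over the hubs of block 1, of this function evaluated at the distance to the nearest agent. By Step 1,
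$$\Theta(t^+)\ge(2-\theta)\ell^d,\qquad \Theta(t^-)\le2\theta\ell^d .$$
Hence $\Theta=\ell^d$ at some time in between. Let $I$ be the set of hubs of block 1 that hold a locked agent at that time. Then $|I|\le\Theta\le|I|+\operatorname{def}(p)$, so $\ell^d/2\le|I|\le\ell^d$ for large $\ell$.

Join each pair of hubs of the block by a path that corrects the coordinates of $z$ one at a time. Each link lies on at most $C\ell^{d+1}$ of these paths, and at least $\ell^{2d}/2$ pairs have exactly one member in $I$. So at least $c\ell^{d-1}$ links have exactly one of their hubs in $I$. The two atoms of such a link have different values of $n_x$, so one of them is faulty.

Therefore $\operatorname{def}(p)\ge c\ell^{d-1}$. On the other hand, (7) gives $\operatorname{def}(p)\le C\zeta\ell^{d-1}$. Fixing $\zeta$ small produces a contradiction. Any trajectory satisfying the hypotheses must thus have $\gamma>\gamma_1\ge cn^{-1/d}$.

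*Step 3: the swap requires transport.* Suppose the speed is at most $v$. On the ball of radius $r$ around each well $y$, let $w$ be the constant $\min\{1,\operatorname{dist}(y,\Pi_1)/\ell\}$. As the wells are $4r$-separated, $w$ is $(2/\ell)$-Lipschitz on the union of these balls. Extend it to $Q$ with the same Lipschitz constant and values in $[0,1]$. Put $\Psi(p)=\sum_iw(p_i)$.

The difference $\Psi(P^+)-\Psi(P^-)$ is the number of links minus the number of hubs in a block. This is at least $\ell^d/2$ for large $\ell$. By Step 1, $\Psi(p(t^\pm))$ is within $3\theta\ell^d$ of $\Psi(P^\pm)$. So $\Psi$ changes by at least $\ell^d/4$ between $t^+$ and $t^-$.

Since $w$ is constant near every locked agent, only stray agents contribute to $\dot\Psi$. By (7), $|\dot\Psi|\le Cv\gamma n/\ell$ almost everywhere. Hence
$$\frac{\ell^d}{4}\le\frac{Cv\gamma n}{\ell}\cdot\frac{\pi\gamma}{c_\zeta L},$$
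which gives $v\ge cL\ell/\gamma^2$. Undoing the dilation completes the proof. ∎

### C. The Minimax Error

We can now solve the second problem of Section III.

**Theorem VI.4.** *Let $\Lambda\ge\Lambda_0$, $n\ge n_0$ and $L,v>0$. Then*
$$c\min\Big\{1,\ n^{-1/d}+\sqrt{LD/v}\Big\}\ \le\ \mathcal E(n,v)\ \le\ C\Lambda\min\Big\{1,\ n^{-1/d}+\sqrt{LD/v}\Big\},$$
*where $c,C$ depend only on $Q$. The lower bound also holds for noncausal algorithms.*

*Proof.* Put $\gamma_*=n^{-1/d}+\sqrt{LD/v}$. For the lower bound, apply Theorem VI.1 with $N=n$ and $\gamma=c'\min\{1,\gamma_*\}$. For small $c'$, one of its two conclusions is false for every trajectory of speed at most $v$. So (5) is violated in every period.

For the upper bound, let $s=\lceil C'\gamma_*n\rceil$, with $C'$ large. Suppose $s\le n/2$. Theorem IV.6, with $n-s$ in place of $n$, gives an algorithm of speed at most $v$ whose cost is at most $H^*_{n-s}(\phi_t)$ after a transient. By Lemma A.1,
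$$H^*_{n-s}\le H_n^*+Cs\,n^{-1-2/d}\max\phi_t\le(1+C\Lambda s/n)H_n^* .$$
If $s>n/2$, then $\gamma_*\ge c$. In that case the agents move to the fixed deployment of Lemma A.1(i), whose cost is at most $C\Lambda H_n^*$. ∎

Halving the worst-case error thus takes, in order of magnitude, four times the speed. Beyond speeds of order $LDn^{2/d}$, further speed does not improve the order of the error.

## VII. Conclusions

We have characterized the resources needed to follow a globally optimal deployment under densities of bounded logarithmic rate, for large teams in dimension $d\ge2$. In the worst case, matching the optimum of $n$ agents at every instant takes on the order of $n^{1-1/d}$ spare agents. With $s$ spare agents, between this threshold and a small multiple of $n$, it takes speed of order $LD(n/s)^2$. For a large enough fixed contrast bound, the same thresholds give the minimax error of a team without spares. The upper bounds avoid the Jacobian of the centroid map altogether.

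Two questions remain open. One is whether the handover can be scheduled from local information only. The other is whether fewer spare agents suffice for a fixed smooth density as $n$ grows.

## Appendix

*Proof of Lemma II.1.* If $k<4\cdot3^d$, split off one point and use the whole set as the separator. Otherwise, let $k'=\lceil k/(2\cdot3^d)\rceil\ge2$. Normalize a smallest axis-parallel closed cube containing at least $k'$ points to be $[-1,1]^d$. The cube $[-2,2]^d$ is covered by $3^d$ smaller cubes, so it contains at most $k/2$ points. Hence, for every $\rho\in[1,2]$, the cube $[-\rho,\rho]^d$ splits the set in a balanced way.

Let $\eta=k^{-1/d}$. By averaging, there is $\rho$ for which at most $2\eta k$ points satisfy $|\|x\|_\infty-\rho|\le\eta$. Let $Y$ consist of the projections of these points onto each facet of the cube, together with an $\eta$-net of its boundary. Then $|Y|\le Ck^\beta$.

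For every boundary point $y$ and every point $x$ of the set, we have $\operatorname{dist}(y,Y)\le\|y-x\|$. This follows from the net if $\|y-x\|\ge\eta$. Otherwise it follows from the projection of $x$ onto a facet containing $y$.

Now let a ball centered at $q$ contain points of both parts. For one of them, $x$, the segment $[q,x]$ meets the boundary of the cube at some $y$. Then $\operatorname{dist}(q,Y)\le\|q-y\|+\|y-x\|=\|q-x\|$, so the ball meets $Y$. ∎

**Lemma A.1.** *For $m\ge4$ and a fixed density, the following hold with constants depending only on $Q$.*

*(i) $H_m^*\ge cm^{-2/d}\min\phi$, and a deployment of at most $m$ sites, independent of $\phi$, costs at most $Cm^{-2/d}\max\phi$.*

*(ii) If $|X|\le m$, some single insertion lowers $H(X)$ by at least $cm^{-1-2/d}\min\phi$.*

*(iii) $H^*_{m-1}-H^*_m\le Cm^{-1-2/d}\max\phi$.*

*Proof.* For (i), note that $m$ balls of radius $cm^{-1/d}$ cover at most half of $Q$, and use a grid for the upper bound. For (ii), divide a fixed cube inside $Q$ into more than $m$ subcubes of side at least $cm^{-1/d}$. Insert the center of one with no site in its interior.

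For (iii), take an optimal deployment, which has $m$ sites by (ii). Divide $Q$ into at most $m/4$ parts of diameter at most $Cm^{-1/d}$. At most $m/4$ sites are alone in their part. At most $m/4$ have a cell whose mass exceeds four times the average, and likewise for the cost of the cell. Delete a site with none of these three properties, and assign its cell to another site in the same part. By (i), the cost rises by at most $Cm^{-1-2/d}\max\phi$. ∎

*Proof of Lemma VI.3.* We take $\phi^0=\phi^{\rm a}+\delta\phi^{\rm b}$, where $\phi^{\rm a}=\sum_xm_x\varphi_\rho(\cdot-x)$ smooths the marks and $\phi^{\rm b}$ is a background.

*The background.* For an anchor $y$, let $V_y=V_y(P^+)$. This cell contains the ball of radius $2r$ around $y$ and lies within distance $R_0$ of $y$. Add to the constant function $1$ one off-center smooth bump inside each such ball, to cancel the first moment of the cell about $y$. This gives $1\le\phi^{\rm b}\le C$ for which every anchor is the centroid of its cell. Put $I_y=\int_{V_y}\|q-y\|^2\phi^{\rm b}$.

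For a hub $y$, let $V_y$ be its cell among all hubs of the infinite crystal. For a link, use all links instead. Enlarge $R_0$ to bound the radii of these cells too. They have centroid $y$ for the uniform density. Indeed, the crystal is invariant under the symmetries of the simplex around each hub, and under point reflection in each link. By the same symmetries, $I_y=\int_{V_y}\|q-y\|^2dq$ has one value $I_{\rm h}$ for all hubs and one value $I_{\rm l}$ for all links.

Since $d+1\ne2$, there are $\lambda',a$ with
$$I_{\rm h}+\lambda'=(d+1)a,\qquad I_{\rm l}+\lambda'=2a .$$
Set $a_x=a$ for atoms and $a_x=I_x+\lambda'$ for anchors. These numbers are bounded. For every well $y$, the quantity $I_y+\lambda'$ is the sum of $a_x$ over the marks that $y$ serves.

*Regular agents.* Call a locked agent *regular* if its well is farther than a large constant $R_1$ from $\partial\Pi_1\cup\partial\Pi_2$, from all stray agents, and from all faulty marks. Put $\mathcal B=\operatorname{def}(p)+\ell^{d-1}$. Every well serves a mark that is not loose, so $\operatorname{def}(p)$ bounds the excess occupancy of the wells. Consequently, all but $C\mathcal B$ agents are regular, and all but $C\mathcal B$ marks are served by exactly one regular agent.

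Where no mark is faulty, an occupied hub forces its links to be empty, and hence its adjacent hubs to be occupied. An empty hub forces the opposite. So, for large $R_1$, the agents within $4R_0$ of a regular agent's well $y$ are locked, one per well, at exactly the anchors, or exactly the hubs, or exactly the links. In particular, $V_y$ is the cell of $y$ among the occupied wells. The cells of regular agents therefore have disjoint interiors, and $\phi^{\rm b}=1$ on those of hubs and links.

*Cost of the background.* Let agent $i$ be regular at $y$, and let $\bar\xi$ be the largest displacement $\xi_j$ at wells within $3R_0$ of $y$. For $q\in V_y$, the nearest agent is locked at one of these wells, and
$$0\le\|q-p_i\|^2-f_p(q)\le C\bar\xi .$$
This difference vanishes unless $q$ is within $C\bar\xi$ of one of boundedly many bisectors between $y$ and nearby wells. Since $y$ is the centroid of $V_y$,
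$$\int_{V_y}f_p\,\phi^{\rm b}\ge\int_{V_y}\|q-p_i\|^2\phi^{\rm b}-C\bar\xi^2\ge I_y-C\bar\xi^2 .$$
Summing over the regular agents gives
$$H(p,\phi^{\rm b})+\lambda'N\ge\sum_xa_x-C\Big(\mathcal B+\sum_{\text{locked}}\xi_i^2\Big). \tag{8}$$
The configurations $P^\pm$ have no defects, and their $O(\ell^{d-1})$ nonregular cells have bounded cost. Hence
$$H(P^\pm,\phi^{\rm b})+\lambda'n\le\sum_xa_x+C\ell^{d-1}. \tag{9}$$

*Cost of the marks.* Take $\rho<r$, and let $\varsigma\le\rho^2$ be the second moment of $\varphi_\rho$. For every mark,
$$\min\{f_p(x),4\}-4\rho\le\int f_p\,\varphi_\rho(\cdot-x)\le f_p(x)+\varsigma .$$
If a regular agent serves $x$, then $f_p(x)<4$ and the bump lies in that agent's cell. The upper bound is then an equality. Therefore
$$H(p,\phi^{\rm a})\ge\sum_xm_x\big(\min\{f_p(x),4\}+\varsigma\big)-CW\rho\,\mathcal B,\qquad H(P^\pm,\phi^{\rm a})\le\sum_xm_x\big(f_{P^\pm}(x)+\varsigma\big).$$

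Combining these bounds with (8), (9) and Lemma VI.2 yields
$$
\begin{aligned}
H(p,\phi^0)-H(P^\pm,\phi^0)\ge{}&\big(c-C\delta-CW\rho\big)\Big(\operatorname{def}(p)+\sum_{\text{locked}}\xi_i^2\Big)\\
&-(\lambda+\delta\lambda')(N-n)-C\big(W^{-1/2}+W\rho+\delta\big)\ell^{d-1}.
\end{aligned}
$$
Choose $W$ large, and then $\rho$ and $\delta$ small. Since $\lambda<2$, this gives the claimed inequality. With $W\rho^2\le1$ and $\delta\le1$, we also have $H(P^\pm,\phi^0)\le Cn$. Finally, $\delta\le\phi^0\le C(W\rho^{-d}+1)$. ∎
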